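# The Length of Manipulation Dynamics in Stable Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the accomplice manipulation game, a man misreports to the Deferred Acceptance (DA) algorithm in order to improve a woman's match without harming his own. Hosseini, Lisowski, and Pathak showed that, with $n$ agents per side, *push-up dynamics* lead from the truthful profile to a Nash equilibrium (NE) within $n^2$ steps. We prove that their worst-case length, over all instances and orders of play, is $n^2/3-\Theta(n)$. The lower bound holds when all pairs are strategic, each move promotes one woman, and each move is the best its accomplice can do for all women at once. For the corresponding self-manipulation dynamics, the worst-case length is $n^2/2-\Theta(n)$. Quadratic length also arises without an adversarial order of play. In one accomplice game, push-up dynamics can reach the women-optimal stable matching, but only in $\Omega(n^2)$ steps. In another, with disjoint strategic pairs, uniformly random activation takes $\Omega(n^2)$ steps in expectation.

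## 1 Introduction

Clearinghouses for school seats and medical residencies rely on the Deferred Acceptance algorithm [Gale and Shapley, 1962]. A proposing agent, traditionally a man, cannot gain by lying to it. He can, however, change the matches of others while keeping his own, and so act as a woman's *accomplice* [Bendlin and Hosseini, 2019; Hosseini et al., 2021].

One such misreport may create the opportunity for another. Hosseini, Lisowski, and Pathak [2025] model this interaction as a game. They find an equilibrium by starting from the true preferences and letting accomplices repeatedly *push up* women in their lists. They treat self-manipulation by women similarly, through *inconspicuous dynamics*. Both processes stop within $n^2$ steps. The authors regard the number of steps as a measure of how easily agents reach an equilibrium on their own, and their experiments find very short sequences. This suggests asking how far the quadratic guarantee can be improved.

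**Our Results and Techniques.** We show that only its constant can be improved, and we find the best constant for both processes. All dynamics below start at the truthful profile.

The longest push-up dynamic has between $(n-24)^2/3$ and $(n-1)^2/3$ steps, for $n\ge27$ (Theorem 1). The lower bound uses only best responses and extends to the one-for-many game (Corollary 1). The longest inconspicuous dynamic has between $(n-14)^2/2$ and $(n-1)^2/2$ steps, for $n\ge16$ (Theorem 4).

These bounds concern the worst order of play. For suitable sets of strategic pairs, we also prove lower bounds for other orders. Reaching the women-optimal stable matching can require $n^2/18-O(n)$ push-ups, however they are chosen (Theorem 2). If the manipulating pair is drawn uniformly at random, reaching any equilibrium can require $n^2/32-O(n)$ push-ups in expectation (Theorem 3). We do not claim that there is an instance on which all push-up dynamics are long.

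A long chain of stable matchings does not by itself give a long dynamic. One best response may skip most of the chain, and parts of it may be out of reach. We control both effects through a forest on the men: a manipulation must leave a certain path to a root intact. In our tight constructions, the path used by a manipulator is destroyed before that manipulator's next opportunity.

**Related Literature.** The closest results are the $n^2$ upper bounds of Hosseini et al. [2025]. We know of no earlier lower bound that grows with $n$ for either dynamic. Single optimal manipulations were studied by Vaish and Garg [2017] and Hosseini et al. [2021, 2022]. Unrestricted best responses can cycle in both games [Hosseini et al., 2025; Bailey, 2026]. Ackermann et al. [2011] prove exponential lower bounds for a different process, in which agents resolve blocking pairs without a clearinghouse.

Our forest is a form of the suitor graph of Kobayashi and Matsui [2010]. Shen et al. [2021] describe how that graph changes when rotations are eliminated, and our Lemma 3 is in the same spirit. The swaps we use are rotations of size two. Instances with quadratically many rotations are classical [Irving and Leather, 1986; Gusfield and Irving, 1989]. Our contribution is to make each of quadratically many rotations a separate manipulation.

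## 2 Preliminaries

**Stable Matching.** An instance $\langle M,W,\succ\rangle$ has $n$ men and $n$ women with strict, complete lists. For a reported profile $\mathbf p$, let $\mathcal S_{\mathbf p}$ be its set of stable matchings and $\mu_{\mathbf p}$ the outcome of men-proposing DA. We use four known facts.

**Proposition 1.** *The following hold with respect to the lists of any profile $\mathbf p$.*

1. *The matching $\mu_{\mathbf p}$ is best in $\mathcal S_{\mathbf p}$ for every man and worst for every woman. The reverse holds for the women-optimal stable matching* [Gale and Shapley, 1962; McVitie and Wilson, 1971].
2. *No man obtains a better partner by changing his report* [Dubins and Freedman, 1981].
3. *Giving each agent the median of its partners in three stable matchings yields a stable matching* (by the lattice theorem; see Gusfield and Irving [1989]).
4. *If a woman's manipulation gives her the best partner she can obtain by any report, then its outcome lies in $\mathcal S_{\mathbf p}$* [Vaish and Garg, 2017].

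**Accomplice Manipulation Game.** A set $P\subseteq M\times W$ of *strategic pairs* is given, and women report truthfully. A change of report by $m$ is *no-regret* if his partner does not become worse. It is a *manipulation* by $(m,w)\in P$ if, in addition, $w$'s partner becomes better. Both comparisons use the true preferences. An NE is a profile that admits no manipulation.

**Push-up Dynamics.** A man *pushes up* a set of women by moving them from below his current partner to above her. The women remaining below her keep their relative order, as Lemma 1(ii) of Hosseini et al. [2025] requires. A *push-up dynamic* starts at $\succ$ and applies push-up manipulations until none exists. Its *length* is the number of manipulations.

## 3 Suitors, Swaps, and Scripts

This section develops the tools shared by our constructions.

**Suitors.** Let $\mu\in\mathcal S_{\mathbf p}$. A man $m$ is a *suitor* of $w$ if he reports $w$ above $\mu(m)$. The *parent* of a man $x$ is the suitor whom $\mu(x)$ reports highest. If she has no suitor, $x$ is a *root*. The graph $G(\mathbf p,\mu)$ has an edge from each non-root to his parent. The *path* of $x$ consists of $x$, his parent, and so on. When $\mu=\mu_{\mathbf p}$, we write $G(\mathbf p)$ and speak of suitors *at* $\mathbf p$.

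The first two lemmas are essentially known [Kobayashi and Matsui, 2010; Hosseini et al., 2021, 2022, 2025]. We prove them in the form we need.

**Lemma 1.** *The graph $G(\mathbf p)$ is acyclic. If $\mu\in\mathcal S_{\mathbf p}$ and the path of $x$ in $G(\mathbf p,\mu)$ ends in a root, then $\mu_{\mathbf p}(x)=\mu(x)$.*

*Proof.* Suppose $G(\mathbf p)$ has a cycle. Give the partner of each man on it to his parent. These men gain, and each woman has either her old partner or her best suitor. The new matching is therefore stable, contradicting men-optimality.

For the second claim, men-optimality implies that $\mu_{\mathbf p}$ matches each woman $w$ to $\mu(w)$ or to one of her suitors under $\mu$. So roots keep their partners. If the parent $y$ of $x$ keeps his partner, stability requires $\mu(x)$ to receive someone better than $y$. This can only be $x$. ∎

**Lemma 2.** *Let $\mathbf p$ arise from $\succ$ by no-regret push-ups.*

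1. *Below his partner, each man lists exactly the women whom he truly likes less and has not pushed up, in their true order. Thus he is a suitor of the women he truly prefers to his partner and of those he has pushed up.*
2. *A report is no-regret exactly when the man keeps his partner. A no-regret push-up $\mathbf p'$ satisfies $\mathcal S_{\mathbf p'}\subseteq\mathcal S_{\mathbf p}\subseteq\mathcal S_\succ$.*
3. *For every no-regret report, the same man has a no-regret push-up, possibly empty, whose outcome is weakly better for all women.*

*Proof.* We use induction on the number of push-ups. Assume (1), and let $v=\mu_{\mathbf p}(m)$. Every woman whom $m$ truly prefers to $v$ is above $v$ in $\mathbf p_m$. By Proposition 1(2) he cannot obtain her, so no-regret means keeping $v$.

Let $\mathbf p'$ be a no-regret push-up by $m$, and let $\mu\in\mathcal S_{\mathbf p'}$. Then $\mu(m)$ is $v$ or lies below $v$ in $\mathbf p'_m$. Every woman above $\mu(m)$ in $\mathbf p_m$ is therefore above her in $\mathbf p'_m$, so $\mu\in\mathcal S_{\mathbf p}$. In particular, all men move weakly down their lists, which preserves (1).

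For (3), let $\mathbf q$ result from a no-regret report by $m$. Obtain $\mathbf p'$ by pushing up the women who are above $v$ in $\mathbf q_m$ and below $v$ in $\mathbf p_m$. By Proposition 1(2), $\mu_{\mathbf p'}(m)$ is not above $v$ in $\mathbf p_m$ or $\mathbf q_m$, and not below $v$ in $\mathbf p'_m$. Hence she is $v$. It follows that $\mu_{\mathbf p'}\in\mathcal S_{\mathbf q}$, and Proposition 1(1) applies. ∎

By (3), a push-up dynamic ends in an NE. The next lemma limits the reach of a single move. A change from $\mathbf p$ to $\mathbf p'$ *disturbs* a man if it changes his partner or his parent.

**Lemma 3 (An undisturbed path).** *Suppose $\mu_{\mathbf p'}\in\mathcal S_{\mathbf p}$, and take paths in $G(\mathbf p)$.*

1. *If $\mathbf p'$ is a push-up by a man $m$ who keeps his partner, then nobody on his path is disturbed.*
2. *If $\mathbf p'$ is a misreport by a woman $w$ whose partner changes, then she has a suitor at $\mathbf p$ on whose path nobody is disturbed.*

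*Proof.* Let $Z$ be the set of men whose paths contain a disturbed man, and suppose the claim fails. Men move weakly down, so old suitors remain suitors. A new suitor has changed partners or, in case (1), is $m$. Thus $Z$ is nonempty and contains all new suitors. In case (2), it also contains all suitors of $w$.

Take $x\in Z$ and let $v=\mu_{\mathbf p'}(x)$. We show that $x$ has a parent in $Z$ at $\mathbf p'$. If $v=w$, she has a suitor, namely her former partner, and all her suitors lie in $Z$. Otherwise her list is unchanged, and there are three cases.

- If $x$ changed partners, then $v$'s former partner is a new suitor who beats all her old suitors. So the parent of $x$ is a new suitor.
- If only the parent of $x$ changed, the new parent is again a new suitor.
- If $x$ is undisturbed, he keeps his parent, who lies in $Z$.

Hence $G(\mathbf p')$ has a cycle, contradicting Lemma 1. ∎

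**Swaps.** In a *swap*, two couples exchange partners, both men lose, and both women gain. Suppose swaps $1,\dots,T$ lead through matchings $\mu_0,\dots,\mu_T\in\mathcal S_\succ$, from the men-optimal to the women-optimal one. A matching $\nu\in\mathcal S_\succ$ *passes* swap $t$ if one of the two women of that swap prefers $\nu$ to $\mu_{t-1}$.

**Lemma 4.** *For such a sequence and any $\nu\in\mathcal S_\succ$, the following hold.*

1. *Each agent's partner in $\nu$ is the one received in its last passed swap, or its partner in $\mu_0$ if there is none.*
2. *If $\nu$ passes swap $t$, it passes every earlier swap that shares a man with $t$. It also passes swap $s$ if a man of swap $t$ prefers a woman of swap $s$ to his partner in $\mu_t$, and she prefers him to her partner in $\mu_{s-1}$.*
3. *Suppose that, at a profile of a push-up dynamic, both women of swap $t$ have their partners from $\mu_t$. Then one of them has a suitor whom she ranks strictly between her partners in $\mu_{t-1}$ and $\mu_t$.*

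*Proof.* The median of $\mu_{t-1},\mu_t,\nu$ agrees with the first two matchings outside the swap, so it equals one of them. If $\nu$ passes the swap, the median is $\mu_t$. Then $\nu$ is weakly worse than $\mu_t$ for both men and weakly better for both women. Otherwise the median is $\mu_{t-1}$, and $\nu$ is weakly better than $\mu_{t-1}$ for both men and weakly worse for both women.

Together with the extremality of $\mu_0$ and $\mu_T$, this gives (1) and the first part of (2). The second part follows from the stability of $\nu$. If (3) failed, each of the two men would be the parent of the other. ∎

**Scripts.** We first decide how the matching should evolve and then derive the preferences. A *script* consists of a matching $\mu_0$ and $T$ steps. Step $t$ specifies:

- two men who exchange partners, producing $\mu_t$. One is the *leader*, and his new partner is the *target* $b_t$;
- a third man, the *anchor* $a_t$. The pair $(a_t,b_t)$ is the *trigger*;
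- a sequence of *visits* $(x,v)$, where $x$ is one of the two swapped men and $v$ is a woman outside the swap.

The step *hits* the two swapped men and the partners of the visited women.

Initially each list contains only the agent's partner in $\mu_0$. We process the steps in order. For each visit $(x,v)$, append $v$ to $x$'s list and insert $x$ in second place in $v$'s list. Next, put $a_t$ at the top of $b_t$'s list. Then append each swapped man's new partner to his list, and put him at the top of hers. After step $T$, append all missing agents to all lists in any order. This defines $\succ$.

Let $G_0$ be the graph on $M$ with no edges. To obtain $G_t$ from $G_{t-1}$, reassign the parents of the men who are hit. The leader's parent becomes $a_t$, and the other swapped man's parent becomes the leader. The partner of a visited woman takes her last visitor as his parent.

A script is *valid* if:

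- **(A)** the pairs of $\mu_0$, the pairs created by swaps, the visits, and the triggers are all distinct;
- **(B)** each step $t\ge2$ hits a man swapped in step $t-1$;
- **(C)** step $t$ hits nobody on the path of $a_t$ in $G_{t-1}$.

Let $\mathbf p^{0}$ be the truthful profile. Obtain $\mathbf p^{t}$ from $\mathbf p^{t-1}$ by letting $a_t$ move $b_t$ directly above $\mu_{t-1}(a_t)$.

**Lemma 5 (Valid scripts can be played).** *For a valid script, $\mu_{\mathbf p^t}=\mu_t$ and $G(\mathbf p^t)=G_t$ for all $t$, and $\mathcal S_\succ=\{\mu_0,\dots,\mu_T\}$. If $P$ contains all triggers, then $\mathbf p^0,\dots,\mathbf p^T$ is a push-up dynamic. It ends with every woman matched to her first choice.*

*Proof.* By (A), the suitor pairs for $(\mathbf p^t,\mu_t)$ are exactly the pairs processed up to step $t$ that are not in $\mu_t$. In her partial list after step $t$, every woman has her partner in first place. So $\mu_t$ is stable for $\mathbf p^t$, and also for $\succ$. Reading off the second places gives $G(\mathbf p^t,\mu_t)=G_t$.

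By induction, $G_t$ is acyclic. A new cycle would contain a man hit in step $t$. His path leads to $a_t$, whose path is unchanged by (C) and ends in a root. Lemma 1 now gives $\mu_{\mathbf p^t}=\mu_t$. In each step the anchor keeps his partner and the target gains, and $\mu_T$ gives each woman her first choice.

By (B) and Lemma 4(2), passing swap $t$ implies passing swap $t-1$. Lemma 4(1) then shows that there are no other stable matchings. ∎

**Lemma 6 (Where a move can end).** *In the instance of a valid script, consider a profile of a push-up dynamic with outcome $\mu_{t-1}$. Suppose a no-regret push-up by $m$ changes the outcome to $\mu_s$, where $s\ge t$.*

1. *Either $m=a_s$ and he pushes up $b_s$, or the script has $m$ visit a woman of swap $s$ after step $s$.*
2. *If the profile is $\mathbf p^{t-1}$, then none of the steps $t,\dots,s$ hits the path of $m$ in $G_{t-1}$.*

*Proof.* By Lemma 4(3), a woman of swap $s$ has a suitor $y$ ranked between her two partners in that swap. By construction, the two form the trigger of step $s$ or a later visit. In both cases $y$ truly prefers $\mu_s(y)$ to her, so he has pushed her up. He cannot have done so earlier, since until this move her partner was worse than $y$. Hence $y=m$.

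For (2), we show that every man hit in steps $t,\dots,s$ is disturbed. If he keeps his partner, she is visited in one of these steps. The visitor becomes her suitor and beats all her suitors at $\mathbf p^{t-1}$, so the parent changes. Now apply Lemma 3(1). ∎

## 4 Accomplice Manipulation Games

We consider in turn the worst order of play, the fastest route to the women-optimal matching, and a random order of play.

### 4.1 Worst-Case Length

**Theorem 1 (Length of push-up dynamics).** *For every instance and every $P$, a push-up dynamic has at most $(n-1)^2/3$ steps. For every $n\ge27$, some instance with $P=M\times W$ has a push-up dynamic with at least $(n-24)^2/3$ steps. Each of these steps promotes one woman, and all women weakly prefer its outcome to that of any other no-regret report by the same man.*

Each step consumes three man–woman pairs, so the construction must use all but $O(n)$ of the $n^2$ pairs. We describe its swaps for $d\in\{2,3\}$ blocks. Here we need $d=3$, and Section 5.2 uses $d=2$.

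**Blocks and Runs.** For $i\in\mathbb Z_d$ and $j\in\mathbb Z_N$, the *main* agents $m^i_j$ and $w^i_j$ are matched in $\mu_0$. The women $w^i_0$ are *spares*. Block $i$ consists of $M^i=\{m^i_j:j\in\mathbb Z_N\}$ and $W^i=\{w^i_j:j\ne0\}$. It is *at offset* $o$ if $w^i_j$ is matched to $m^i_{j+o}$ for every $j\neq0$. The remaining man $m^i_o$ is its *free man*.

Suppose the free man is matched to a woman $z$, and $\delta$ is invertible modulo $N$. A *$\delta$-run* with *runner* $z$ consists of $N-1$ swaps. In the $k$-th swap, $z$ exchanges partners with $w^i_{-k\delta}$, who moves from $m^i_{o-k\delta}$ to $m^i_{o-(k-1)\delta}$. Counting her starting partner, $z$ meets each man of $M^i$ exactly once. Afterwards the block is at offset $o+\delta$, and $z$ is matched to its new free man.

**The Relay.** Let $N\ge5$ be odd. The relay has phases $i=0,\dots,d-1$. Between phases, every block is at some offset and its free man is matched to a spare. Phase $i$ uses two auxiliary men $g_i,u_i$. Every auxiliary man starts with an auxiliary woman of his own.

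Let $o$ be the offset of block $i+1$ when phase $i$ begins. For $1\le r\le N$, let $x_r=m^{i+1}_{o+r}$ and let $z_r$ be his partner at that time. Thus $z_r=w^{i+1}_r$ for $r<N$, and $z_N$ is a spare. Let $z_0$ be the spare matched to the free man of block $i$.

The phase begins with an *opening*, in which $g_i$ and $u_i$ exchange partners. Then, for $r=1,\dots,N$, it performs the following.

- *Handover $r$.* The free man of block $i$, who has $z_{r-1}$, exchanges partners with $x_r$.
- *Run $r$, only if $r\le N-4$.* The woman $z_r$ makes a $\delta$-run through block $i$, with $\delta=2$ for $r=1$ and $\delta=1$ otherwise.

At the end, each $x_r$ has $z_{r-1}$. So block $i+1$ is at offset $o+1$, and its free man has the spare $z_0$. The free man of block $i$ has the spare $z_N$. The total number of swaps is
$$d\,\bigl(1+N+(N-4)(N-1)\bigr)>d(N-2)^2. \tag{1}$$
We call $(x_{r+1},z_{r-1})$, for $1\le r<N$, the *side pairs* of the phase.

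**Lemma 7.** *The pairs of $\mu_0$, the pairs created by the relay, and the side pairs are all distinct. If $d=3$, none lies in a set $M^{i+2}\times W^{i+1}$.*

*Proof.* The openings involve only auxiliary agents and repeat no pair. Pairs in $M^i\times W^{i+1}$ arise only in phase $i$, where each $z_r$ meets each man at most once. Every other pair joins a man $m^i_k$ to some $w^i_j\in W^i$ or to a spare. Label it $k-j$ in the first case and $k$ in the second. The labels are as follows.

| Source of the pair | Block $0$ | Block $i\ge1$ |
|---|---|---|
| $\mu_0$ | $0$ | $0$ |
| Runs of the block's own phase | $2,\dots,N-3$ | $3,\dots,N-2$ |
| Last handover of its own phase | $N-3$ | $N-2$ |
| Pairs $(x_r,z_{r-1})$ | $N-2$ | $1$ |
| Side pairs | $N-1$ | $2$ |

No man receives a label twice. In particular, the last handover gives its label to the free man, the only man who did not receive that label in the last run. ∎

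*Proof of Theorem 1.* For the upper bound, count the pairs $(m,w)$ in which $m$ is a suitor of $w$. By Lemma 1 some woman has no suitor, so there are at most $(n-1)^2$ such pairs. By Lemma 2 they persist. In each step at least two men change partners and become suitors of their former partners. The accomplice is a third man, and he becomes a suitor of a woman he pushes up. So each step adds at least three pairs.

For the lower bound, take the relay with $d=3$ and two further auxiliary men $f_i,f'_i$ per phase. Put $x_{N+1}=f'_i$, and turn phase $i$ into a script as follows.

| Step | Leader | Anchor | Visits |
|---|---|---|---|
| Opening | $g_i$ | $f_i$ | $g_i$ visits the partners of $M^{i+1}$, and $u_i$ visits those of $M^i\cup M^{i+2}$ |
| Handover $r$ | $x_r$ | $x_{r+1}$ | if $r=1$, then $x_1$ visits the partner of $u_i$ |
| Swap of $z_r$ and $w^i_j$ | new partner of $z_r$ | $m^{i+2}_j$ | none |

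*Validity.* The triggers of handovers $r<N$ are the side pairs. The triggers of the runs are the distinct pairs $(m^{i+2}_j,z_r)\in M^{i+2}\times W^{i+1}$. Each remaining trigger or visit involves an auxiliary agent and occurs once. So Lemma 7 gives (A).

An opening hits all main men, and handover 1 hits $u_i$. Every other step shares a man of $M^i$ with its predecessor. This gives (B).

The men $f_i,f'_i$ are never hit. After the opening, a man $x\in M^{i+1}$ has the path $x\to g_i\to f_i$ until his handover. During run $r$, each man $m^{i+2}_j$ has the path
$$m^{i+2}_j\to u_i\to x_1\to\cdots\to x_{r+1}\to g_i\to f_i,$$
while the run hits only men of $M^i$. This gives (C). By Lemma 5, the script is a push-up dynamic.

*Optimality.* By Lemma 2(3), it suffices to show that no no-regret push-up by $m=a_t$ at $\mathbf p^{t-1}$ yields $\mu_s$ with $s>t$. The men $f_i,f'_i$ anchor once and never visit, so Lemma 6(1) settles their case.

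Otherwise, step $t$ is handover $r<N$ or belongs to run $r$, and the path of $m$ contains $x_{r+1}$. By Lemma 6(2), step $s$ precedes handover $r+1$, so it belongs to run $r$. But the anchors of handover $r$ and run $r$ are pairwise distinct, and main men visit only auxiliary women. This contradicts Lemma 6(1).

*Size.* Choose the largest odd $N$ with $3(N+4)\le n$, and add couples that take part in no step. Then $N\ge5$ and $N-2>n/3-8$. The bound follows from (1). ∎

### 4.2 Reaching the Women-Optimal Matching

Different push-up dynamics may end in different matchings [Hosseini et al., 2025, Proposition 4]. We show that every route to the best of them, from the women's side, can be long.

**Theorem 2 (A distant equilibrium).** *Let $n\ge22$ and $K=\lfloor(n-10)/12\rfloor$. There are an instance and a set $P=P_m\times W$, with $P_m\subseteq M$, such that some push-up dynamic reaches the women-optimal stable matching, and every push-up dynamic that does so has at least $8K^2$ steps.*

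The script consists of stages that can be completed only one step at a time. Completing a stage leaves a lasting edge in the forest, and the final step needs all of these edges.

*Proof.* Choose $N\in\{4K+3,4K+4\}$ not divisible by $3$, and let $R=2K$. We use one block of $N$ men. All other men named below are auxiliary. Stage $r=1,\dots,R$ has $N+1$ steps:

- **(a)** The partner of the free man, called runner $r$, makes a $\delta$-run. Here $\delta=3$ for odd $r$ and $\delta=1$ for even $r$. The leader of each swap is the man whom the runner leaves.
- **(b)** The men $c_r$ (leader) and $c'_r$ exchange partners, and $c'_r$ visits runner $r$.
- **(c)** The man $x_r$ (leader) exchanges partners with the free man, and visits the partners of $c'_r$ and $c_{r-1}$.

The first step of stage $r$ has anchor $e_r$. Every other step of the stage is anchored by the leader of the preceding step. Two steps conclude the script:

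- **(d)** The men $g$ (leader) and $g'$ exchange partners, with anchor $e_{R+1}$. The man $g$ visits the partners of $c_R$ and of the free man.
- **(e)** The men $h$ (leader) and $h'$ exchange partners, with anchor $c_0$. The man $h$ visits the partners of $g'$ and of all men of the block.

This uses $N+4R+6\le n$ men, and we pad with idle couples. Let $P_m$ be the set of anchors. No anchor makes a visit.

*Validity.* Label pairs inside the block as in Lemma 7. A $\delta$-run from offset $o$ creates pairs with label $o+\delta$. Its triggers, apart from the first, have label $o+2\delta$. Runs $2k-1$ and $2k$ therefore use the four labels $4k-1,4k+2,4k,4k+1$. For $1\le k\le K$, these are all distinct and nonzero modulo $N$. Every other pair involves a runner or an auxiliary agent and occurs once. This gives (A).

For (B), consecutive swaps of a run share a man. Steps (b) and (d), and the first swap of each later run, hit the free man, who has just been swapped. Step (c) hits $c'_r$, and step (e) hits $g'$.

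For (C), the path of an anchor in stage $r$ consists of the earlier leaders of that stage and the root $e_r$. None of them is hit again in the stage. The anchor of (d) is never hit. The anchor of (e) has the path
$$c_0\to x_1\to c_1\to x_2\to\cdots\to x_R\to c_R\to g\to e_{R+1},$$
which (e) does not hit. By Lemma 5, some push-up dynamic reaches the women-optimal matching $\mu_T$.

*Every route is long.* Consider any push-up dynamic that reaches $\mu_T$. By Lemma 6(1), a move with outcome $\mu_s$ is made by $a_s$, who pushes up $b_s$.

In the final graph, the parent of $h$ is therefore $c_0$. A last visitor is ranked directly below the woman's partner. So the parent of every man of the block is $h$, and the parent of $c_{r-1}$ is $x_r$. The list of runner $r$ begins with $x_r$, then $c_r$, then a former partner from the block. Hence the parent of $x_r$ is $c_r$ if $c_r$ has pushed her up, and is a man of the block otherwise.

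If the second alternative occurs, take the least such $r$. The path of $c_0$ then leads through $x_r$, a man of the block, and $h$ back to $c_0$. This contradicts Lemma 1. So every $c_r$ with $r\ge1$ has made a move, and its outcome was the last matching of stage $r$.

Finally, suppose a move has outcome $\mu_s$, where $s$ belongs to a stage and is not its first step. The mover $a_s$ keeps his partner, but he is swapped in step $s-1$. So the move started from $\mu_{s-1}$. Working backwards, the dynamic visits every matching of every stage. Its length is at least $R(N+1)\ge8K^2$. ∎

### 4.3 Random Activation

Under *random activation*, each step draws a pair uniformly from the strategic pairs that have a push-up manipulation. That pair performs any such manipulation, for example a best response.

**Theorem 3 (Random activation).** *Let $n\ge6$ and $k=\lfloor(n-2)/4\rfloor$. There is an instance with pairwise disjoint strategic pairs on which random activation takes at least $k^2/2$ steps in expectation, however the activated pairs choose their push-up manipulations.*

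*Proof.* Let $J$ be the set of even residues modulo $2k$. The initial couples are
$$(x_0,z_0),\quad(x_1,h),\quad(x_{r+1},z_r)\ \ (1\le r\le k),\quad(c_j,v_j)\ \ (j\in J),\quad(e_j,y_j)\ \ (j\in\mathbb Z_{2k}).$$
There are $4k+2$ of them. We pad with couples who rank each other first.

For $r=1,\dots,k$, perform *tick* $r$ and then *round* $r$. In tick $r$, the men $x_r$ and $x_{r+1}$ exchange partners, receiving $z_r$ and $h$ respectively. Round $r$ consists of the disjoint swaps $(r,j)$, for $j\in J$, in which $y_j$ and $y_{j+2r-1}$ exchange partners. After round $r$, the woman $y_j$ has $e_{j+r}$ if $j$ is even and $e_{j-r}$ if $j$ is odd. So no couple repeats.

Write $V$ for all the $v_j$ and $E$ for all the $e_j$, in any order. The lists begin as follows.

| Agent | Beginning of the list |
|---|---|
| $x_0$ | $z_0$ |
| $x_r$, $1\le r\le k+1$ | $z_{r-1},V,h,z_r$, omitting $z_0$ and $z_{k+1}$ |
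| $c_j$ | $v_j$ |
| $e_j$ | his partners, earliest first, with $z_r$ just before his partner from round $r$ |
| $z_0$ | $x_0$ |
| $z_r$, $1\le r\le k$ | $x_r,x_{r-1},E,x_{r+1}$ |
| $h$ | $x_{k+1},\dots,x_1$ |
| $v_j$ | $c_j,x_{k+1},\dots,x_1$ |
| $y_j$ | her partners, latest first |

In addition, $y_{j+2r-1}$ ranks $c_j$ between her two partners in swap $(r,j)$. For a fixed woman, different rounds give different $j$. Let
$$P=\{(x_{r-1},z_r):1\le r\le k\}\cup\{(c_j,y_j):j\in J\}.$$

Every matching in the sequence is stable, since a woman whom a man has passed in his list has her first choice or has left him for someone better. The first matching is men-optimal by Lemma 1, as its only edges are $c_j\to x_1$. The last gives every woman her first choice. By Lemma 4(2), passing tick $r+1$, or any swap of round $r$, implies passing tick $r$.

A dynamic is in *period* $r$ when its outcome passes exactly $r$ ticks. It then passes no swap of a later round. For $r\ge1$, Lemmas 2(1) and 4(3) give two facts about period $r$.

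- **(F1)** If swap $(r,j)$ is passed, then $c_j$ has pushed up $y_{j+2r-1}$.
- **(F2)** If no swap of round $r$ is passed, then $x_{r-1}$ has pushed up $z_r$. Indeed, no man of $E$ is then a suitor of $z_r$.

Conversely, stability implies that the corresponding swap or tick is passed as soon as either push-up is made.

*Who can move.* A move of $x_s$ must newly pass tick $s+1$ while he keeps his partner. So he can move only in period $s$. In period $r$, the parent of $c_j$ is consequently $x_{r+1}$. By Lemma 3(1), a move of $c_j$ cannot end the period. By (F1), the only swap of round $r$ that it can newly pass is $(r,j)$.

A move of $x_r$ leads to some period $s>r$. By (F1) and its converse, no swap of round $s$ is passed at that point. By (F2) and its converse, $x_{s-1}$ pushes up $z_s$ in this very move. Thus $s=r+1$. It follows that each period $r\ge1$ begins with no swap of round $r$ passed, and throughout it we have the edges
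$$c_j\to x_{r+1}\to x_r\to\cdots\to x_0. \tag{2}$$
Only a man who has moved can be a suitor of $z_0$. Nobody has moved in period $0$, and afterwards the path of every such man contains $x_0$. By acyclicity, $x_0$ is always a root.

*Available moves.* We claim that in period $r$ the pair $(x_r,z_{r+1})$ can manipulate if $r<k$. We also claim that $(c_j,y_j)$ can manipulate if $r\ge1$ and $(r,j)$ is not passed.

In the first case, let $x_r$ push up $z_{r+1}$, and let $\nu$ be the matching of our sequence just after tick $r+1$. In the second, let $c_j$ push up $y_{j+2r-1}$, and let $\nu$ be the matching just after round $r$. Call the new profile $\mathbf p'$.

The matching $\nu$ passes every swap that the current outcome passes. So every woman pushed up so far prefers her partner in $\nu$ to the man who pushed her up. The same holds for the new push-up, by the choice of $\nu$. By Lemma 2(1), above his partner in $\nu$ each man lists just the women he truly prefers and those he has pushed up. Hence $\nu\in\mathcal S_{\mathbf p'}$.

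In $G(\mathbf p',\nu)$, the manipulator is the root $x_0$ or reaches it along (2). By Lemma 1 he keeps his partner. The tick or swap is therefore passed, and his beneficiary gains.

*Expected length.* The dynamic goes through all periods. In period $r$ with $1\le r<k$, both $c_j$ and $x_r$ can move until one of them is drawn. Each is drawn first with probability $1/2$. So the period contains at least $k/2$ moves in expectation. In period $k$, every $c_j$ must move. Summing over the periods proves the theorem. ∎

## 5 Beyond Accomplice Manipulation Games

The relay also gives tight bounds for the other two games of Hosseini et al. [2025].

### 5.1 One-for-Many Manipulation Games

Here each strategic man has a set of beneficiaries. A manipulation is a no-regret report that harms none of them and helps at least one. The upper bound in Theorem 1 uses only that each step is a no-regret push-up that changes the outcome. The steps of its lower bound are optimal for all women simultaneously. This gives the following.

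**Corollary 1.** *In a one-for-many game, a sequence of push-up manipulations from the truthful profile has at most $(n-1)^2/3$ steps. If $n\ge27$, all men are strategic, and each has $W$ as his set of beneficiaries, then some instance admits such a sequence with at least $(n-24)^2/3$ steps, all of them best responses.*

### 5.2 Woman Self-Manipulation Games

Now the men are truthful. An *inconspicuous dynamic* starts at $\succ$. In each step a strategic woman promotes one man in her list and thereby improves her partner. The manipulation must be optimal for her in the instance given by the current profile.

**Theorem 4 (Length of inconspicuous dynamics).** *Every inconspicuous dynamic has at most $(n-1)^2/2$ steps. For every $n\ge16$, some instance in which all women are strategic has an inconspicuous dynamic with at least $(n-14)^2/2$ steps.*

A woman can promote the same suitor repeatedly, so triggers no longer consume fresh pairs. On the other hand, she may use any of her suitors. To stop her from skipping ahead, we must destroy the paths of all of them.

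*Proof.* By Proposition 1(1) and (4), each step leaves all men weakly worse off. So suitor pairs persist, and each step adds at least two. The upper bound follows as in Theorem 1.

For the lower bound, take the relay with $d=2$ and one further auxiliary man $f_i$ per phase. Put $x_0=u_i$, and define phase $i$ as follows.

| Step | Leader | Anchor | Visits |
|---|---|---|---|
| Opening | $g_i$ | $f_i$ | $g_i$ visits $z_0,\dots,z_{N-1}$; then $u_i$ visits all main women and, if $i=1$, the partner of $g_0$ |
| Handover $r$ | $x_r$ | $g_i$ | $x_r$ visits the partner of $x_{r-1}$ |
| Swap of $z_r$ and $w^i_j$ | new partner of $w^i_j$ | $u_i$ | none |

Build the lists as in Section 3, with two changes. First, do not enter the triggers. Second, at the outset let $f_i$ list $\mu_0(u_i)$ before his own partner, and let her list $f_i$ after $u_i$. Accordingly, $G_0$ now has the edges $u_i\to f_i$. Every anchor is then already a suitor of the target when his step begins. Obtain $\mathbf p^t$ from $\mathbf p^{t-1}$ by letting $b_t$ promote $a_t$ to the position directly above $\mu_{t-1}(b_t)$.

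*The script can be played.* The visits in handovers $r\ge2$ are the side pairs. Every other visit involves an auxiliary agent and occurs once. By Lemma 7, no pair is entered twice. Condition (B) holds as in Theorem 1. For (C), the anchors of the opening, handover $r$, and run $r$ have the respective paths
$$f_i,\qquad g_i\to f_i,\qquad u_i\to x_1\to\cdots\to x_r\to g_i\to f_i.$$
These steps do not hit these paths.

A promoted man sits directly above a former partner of the woman. He is therefore below her later partners and visitors. Thus, among the men entered in her list up to step $t$, each woman ranks her partner in $\mu_t$ first, in both $\succ$ and $\mathbf p^t$. The second places in $\mathbf p^t$ give $G_t$. The proof of Lemma 5 now yields
$$\mu_{\mathbf p^t}=\mu_t,\qquad G(\mathbf p^t)=G_t,\qquad\mathcal S_\succ=\{\mu_0,\dots,\mu_T\}.$$
Each woman's report is truthful from the top down to her current partner. By Proposition 1(1), it follows that $\mathcal S_{\mathbf p^t}\subseteq\mathcal S_\succ$. It also follows that true and reported preferences agree about improvements.

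*Paths of the suitors.* Let $Y_0$ consist of the main men and $u_0$, and let $Y_1=Y_0\cup\{g_0,u_1\}$. Count the opening as handover $0$. From handover $r$ of phase $i$ until the next handover, every member of $Y_i$ other than $x_r$ has his parent in $Y_i$. The visits of $u_i$ establish this at the opening; for $i=1$, the parent of $u_0$ is already a main man. Each later step preserves it, by the table. Since the graph is acyclic, the path of every member of $Y_i$ contains $x_r$, followed by $g_i$.

*Optimality.* Suppose $b_t$ could obtain someone better than $\mu_t(b_t)$ at $\mathbf p^{t-1}$. By Proposition 1(4), an optimal manipulation yields some $\mu_s$, and $b_t$ is swapped again in one of the steps $t+1,\dots,s$. As in the proof of Lemma 6(2), all men hit in steps $t,\dots,s$ are disturbed. There are three cases.

- Step $t$ is an opening. Its target is never swapped again, so this is impossible.
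- Step $t$ is a handover of phase $i$. Its target is not swapped again in that phase. Hence $i=0$, and steps $t,\dots,s$ include the second opening, which hits $g_0$. All her suitors at $\mathbf p^{t-1}$ lie in $Y_0\cup\{g_0\}$, so their paths contain $g_0$.
- Step $t$ belongs to run $r$ of phase $i$. The target's next swap comes after handover $r+1$, which hits $x_r$. She has not been visited by $g_i$, so all her suitors at $\mathbf p^{t-1}$ lie in $Y_i$. Their paths contain $x_r$.

The last two cases contradict Lemma 3(2). Thus every step is optimal.

*Size.* Choose the largest odd $N$ with $2(N+3)\le n$, and pad with idle couples. Then $N\ge5$ and $N-2>n/2-7$. The bound follows from (1). ∎

## 6 Conclusion and Future Work

From the truthful profile, the worst-case length is $n^2/3-\Theta(n)$ for push-up dynamics and $n^2/2-\Theta(n)$ for inconspicuous dynamics. In suitable accomplice games, quadratically many push-ups are also needed under random activation, or to reach the women-optimal matching by any route. These bounds count manipulations. They do not limit algorithms that compute an NE by other means.

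The main remaining question is how long the *shortest* push-up dynamic can be when any equilibrium is acceptable. It would also be interesting to find the best constants in Theorems 2 and 3, and to decide whether random activation can take quadratic time when all pairs are strategic.
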